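# Pre-clustering with Many Groups in Heterogeneous Functional Regression: An Exact Limit and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-clustering splits a large sample into many groups, each with its own coefficient function, in the hope that no group mixes true subgroups. However, many groups also bring many parameters with which to fit noise. We determine the outcome when $K$ groups with $d$ spline coefficients each are fitted to $n$ subjects with Gaussian covariates, $K$ and $d$ grow polynomially, and $Kd/n\to\rho\in(0,1)$. The minimal loss is asymptotic to a constant times $K^{-2/(1-Kd/n)}$, and the composition of the optimal groups has a deterministic limit. Both the constant and the composition are given by a mixture likelihood whose component densities are raised to the power $1-\rho$. For two symmetric subgroups there is a sharp signal-to-noise threshold below which the optimal groups contain the two subgroups in equal shares, so that no later fusion of groups can beat a coin toss. The threshold equals $\rho/(2-3\rho)$ for $\rho\le14/23$ and is asymptotic to $4^{1/(1-\rho)}$ as $\rho\to1$.

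## 1 Introduction

The effect of a functional covariate, such as daily physical activity, may differ across unobserved subgroups of a population. Sun, Zhao and Xue (2025) search for such subgroups with a pairwise fusion penalty. To make this feasible in large samples, they first divide the subjects into $K$ pre-clustering groups by clusterwise regression (Späth, 1979), with $K$ far above the number of true subgroups. The second stage only merges groups, so it cannot undo any mixing of subgroups in the first.

Their Theorem 3, which follows Pollard (1981), states that pre-clustering refines the true partition. It keeps $K$ bounded and assumes, in their Condition (C9), that the population minimizers are close to the true coefficient functions. Their simulations, on the other hand, fit 50 to 200 groups to 10,000 subjects whose covariates have 26 degrees of freedom. With $d=26$, the ratio $Kd/n$ lies between 0.13 and 0.52. What do the optimal groups contain when this ratio is not small?

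Existing results do not answer this question. Liu et al. (2020) and Cytrynbaum (2020) justify a fixed excess of groups in panels, where the number of responses per subject diverges. With one response per subject, Bryant and Williamson (1978) showed that hard assignment is biased, and Brusco et al. (2008) documented overfitting in clusterwise regression. Pal et al. (2022) bound the Rademacher complexity of the same loss. For standardized covariates their bound has order $K\sqrt{d/n}$, which diverges in our regime.

In this paper, we find the exact limit of the optimal pre-clustering. There are three contributions. First, we obtain the minimal loss with its leading constant, and the limiting distribution of the group compositions, for any finite set of true subgroups. Second, we show that the resulting misclassification is governed by $1-\rho$ times the logarithm of the signal-to-noise ratio. Third, for two symmetric subgroups we locate the threshold below which pre-clustering retains no information about the labels.

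Tempered mixture likelihoods are familiar from deterministic annealing (Rose et al., 1990; Ueda and Nakano, 1998). Their collapse at high temperature was recently studied for Gaussian location mixtures by Serov, Balanov and Bendory (2026). In those works the temperature is chosen by the analyst, and hard assignment is the limit of zero temperature. Here a hard assignment, through overfitting alone, behaves as a soft one at temperature $1/(1-\rho)>1$.

The proofs use Lindsay's (1983) optimality condition for mixtures, planting in the spirit of Achlioptas and Coja-Oghlan (2008), and Frieze's (1990) device of amplifying a small probability by concentration.

Section 2 describes the procedure and the limiting problem, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials at the end.

## 2 Methodology

### 2.1 Model and Pre-clustering

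We consider independent subjects with
$$Y_i=\langle X_i,\beta_{Z_i}\rangle+\sigma\varepsilon_i,\qquad i=1,\dots,n.$$
Here $X_i$ is a centered Gaussian element of $\mathcal H=L^2[0,T]^p$ with injective covariance operator, $\Pr(Z_i=g)=\pi_g>0$ for $g=1,\dots,G$, and $\varepsilon_i\sim N(0,1)$. These three variables are independent, $\sigma>0$, and $\beta_1,\dots,\beta_G\in\mathcal H$ are fixed and distinct. The common intercept is treated as known and has been subtracted.

Let $\mathcal S_n\subset\mathcal H$ be a space of dimension $d$, such as a spline space. For a set $S$ of subjects, let $R_S=\min_{\beta\in\mathcal S_n}\sum_{i\in S}(Y_i-\langle X_i,\beta\rangle)^2$. Minimizing the pre-clustering loss for Gaussian responses amounts to finding a partition into $K$ possibly empty groups that attains
$$L_n=\min_{S_1,\dots,S_K}\frac1n\sum_{k=1}^KR_{S_k}.$$
Let $\hat q_{kg}$ be the proportion of $S_k$ that belongs to subgroup $g$, let $\hat q_k=(\hat q_{kg})_{g\le G}$, and put
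$$\mathrm{MR}_n=1-\sum_k\frac{|S_k|}n\max_g\hat q_{kg}.$$
This is the subgroup misclassification rate of the best possible second stage, namely an oracle that gives each group its majority label. It is zero exactly when the groups refine the true partition.

### 2.2 A Tempered Mixture Problem

Choose $\phi_1,\dots,\phi_r\in\mathcal H$, with $r\ge1$, whose span contains every $\beta_g$ and for which the $\langle X,\phi_j\rangle$ are independent standard normal. Let $a_g\in\mathbb R^r$ be the coordinates of $\beta_g$. Let $P$ be the law of $\xi=(U,Y,Z)$, where $U\sim N(0,I_r)$ and $Y=a_Z^TU+\sigma\varepsilon$.

Fix $\rho\in(0,1)$ and put $\lambda=1-\rho$. Write $\varphi_s$ for the $N(0,s^2)$ density. For $\theta=(a,s)\in\Theta=\mathbb R^r\times(0,\infty)$ and a measure $\mu$ on $\Theta$, define
$$\psi_\theta(\xi)=\varphi_s(Y-a^TU)^\lambda,\qquad f_\mu=\int\psi_\theta\,\mu(d\theta).$$
The limiting problem is
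$$V=\sup_\mu E_P\log f_\mu, \tag{1}$$
where the supremum is over probability measures.

## 3 Theory

### 3.1 The Limit of Pre-clustering

We use two regularity conditions.

**(C1)** For every $\beta\in\mathcal H$, the distance from $\beta$ to $\mathcal S_n$ tends to zero.

**(C2)** For some $\tau>0$ we have $n^\tau\le d\le n^{1-\tau}$, and $\rho_n=Kd/n\to\rho\in(0,1)$.

Condition (C1) holds for splines with vanishing mesh. The range of $d$ in (C2) includes the spline dimensions allowed by Condition (C3) of Sun, Zhao and Xue (2025). When $Kd\ge n$ the data can be interpolated, so $L_n=0$.

**Proposition 1.** *Problem (1) has a unique maximizer $\mu^*$. A probability measure $\mu$ equals $\mu^*$ if and only if $E_P[\psi_\theta/f_\mu]\le1$ for all $\theta$. In that case equality holds $\mu^*$-almost everywhere.*

Write $f=f_{\mu^*}$ and $P_\theta=(\psi_\theta/f)P$, and let $q(\theta)$ have coordinates $q_g(\theta)=P_\theta(Z=g)$.

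**Theorem 2.** *Under (C1) and (C2), the following limits hold in probability.*

*(a) The minimal loss satisfies*
$$K^{2/(1-\rho_n)}L_n\longrightarrow\frac{\lambda\rho^{\rho/\lambda}}{2\pi e}\,e^{-2V/\lambda}.$$

*(b) Take any partitions with average loss $(1+o_P(1))L_n$. Then $\sum_k||S_k|-n/K|=o_P(n)$, and $\sum_k(|S_k|/n)\delta_{\hat q_k}$ converges weakly to the law of $q(\theta)$ under $\mu^*$. In particular,*
$$\mathrm{MR}_n\longrightarrow\mathrm{MR}:=1-\int\max_gq_g(\theta)\,\mu^*(d\theta).$$

The compositions are thus the same as if each subject drew its group from the posterior distribution of the tempered mixture. Every $q_g(\theta)$ is positive, so $\mathrm{MR}>0$ whenever $G\ge2$.

### 3.2 Subgroup Identification

Let $\mathrm{snr}=E|a_Z-Ea_Z|^2/\sigma^2$ and $\Delta_{\min}=\min_{g\ne g'}|a_g-a_{g'}|$.

**Theorem 3.** *If $G=1$, the limit in Theorem 2(a) is $\lambda\rho^{\rho/\lambda}\sigma^2$. If $G\ge2$, then*
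$$1-\max_g\pi_g-\sqrt{\frac{\lambda}{4\rho}\log(1+\mathrm{snr})}\ \le\ \mathrm{MR}\ \le\ e(G-1)\Big(1+\frac{\rho\Delta_{\min}^2}{4\sigma^2}\Big)^{-\lambda/2}.$$

For fixed $\rho<1$, the groups therefore become pure as $\sigma\to0$. For fixed $\sigma$, they become uninformative as $\rho\to1$. The next theorem shows that the information can be lost entirely well before that point.

**Theorem 4.** *Let $G=2$, $\pi_1=\pi_2$ and $\beta_1=-\beta_2$. For each $\rho\in(0,1)$ there is a threshold $\mathrm{snr}_c(\rho)\in(0,\infty)$ with the following properties.*

*(a) If $\mathrm{snr}\le\mathrm{snr}_c(\rho)$, then $q(\theta)=(\frac12,\frac12)$ for $\mu^*$-almost every $\theta$, so $\mathrm{MR}=\frac12$. The limit in Theorem 2(a) is then $\lambda\rho^{\rho/\lambda}\operatorname{Var}Y$, as for a response of pure noise.*

*(b) If $\mathrm{snr}>\mathrm{snr}_c(\rho)$, then $\mathrm{MR}<\frac12$.*

*(c) We have $\mathrm{snr}_c(\rho)=\rho/(2-3\rho)$ for $\rho\le14/23$, and $\mathrm{snr}_c(\rho)\sim4^{1/(1-\rho)}$ as $\rho\to1$.*

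For example, take $\rho=0.6$ and $\mathrm{snr}=3$. The Bayes rule, which uses the sign of $Y\langle X,\beta_1\rangle$, misclassifies a proportion $\pi^{-1}\arctan(\mathrm{snr}^{-1/2})=1/6$ of the subjects. Optimal pre-clustering followed by any fusion into two subgroups misclassifies one half, although $n/d\to\infty$.

## 4 Discussion

The choice of $K$ has a statistical cost, measured by $Kd/n$. The failure in Theorem 4 belongs to the criterion itself, so a more thorough optimization does not remove it.

The results concern global and nearly global minimizers, and they do not describe the local minima reached by alternating algorithms. They assume centered Gaussian covariates, Gaussian responses and a known intercept, so they do not apply literally to the numerical studies of Sun, Zhao and Xue (2025). Some error terms in the proofs decay only logarithmically, and we report no finite-sample experiments. Bounded $d$ and binary responses remain open.

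## Supplementary Materials

### S1 Notation and Reduction

Put $m=n/K$, $d'=d-r$, $\ell=\log n$, $\epsilon=\ell^{-1/2}$ and
$$c_0=\tfrac\lambda2\log(2\pi e)-\tfrac\rho2\log\rho.$$
For fixed $v\in\mathbb R$, define $w=w(v)$ by
$$(1-\rho_n)\log(1/w)=\log K+c_0+v. \tag{2}$$
Both $\log(1/w)$ and $\log\{1/(Kw)\}$ are positive and of order $\ell$. Theorem 2(a) says that $L_n/w(V)^2\to\lambda$. Factors polynomial in $n$ are $e^{o(m)}$.

Project the variables $\langle X,\phi_j\rangle$ onto the Gaussian space $\{\langle X,\beta\rangle:\beta\in\mathcal S_n\}$. By (C1), the projections have covariance tending to $I_r$. Standardize them to obtain $U$, and complete $U$ to an orthonormal basis $(U,W)$ of this space. Then:

- $R_S$ is the residual sum of squares of $Y$ on $(U,W)$ over $S$;
- $W\sim N(0,I_{d'})$ is independent of $\xi=(U,Y,Z)$;
- given $U$ and $Z=g$, we have $Y\sim N(a_{n,g}^TU,\sigma_{n,g}^2)$, where $a_{n,g}\to a_g$ and $\sigma\le\sigma_{n,g}\to\sigma$.

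The law $P_n$ of $\xi$ therefore tends to $P$ in total variation. Since $\psi_\theta$ is a constant multiple of $s^\rho\varphi_{s/\sqrt\lambda}(Y-a^TU)$, under both $P$ and $P_n$ we have
$$E\psi_\theta\le\frac{Cs^\rho}{1+s+|a|},\qquad E\psi_\theta^{1/\lambda}\le C. \tag{3}$$

### S2 Proof of Proposition 1

By (3), the map $\theta\mapsto\psi_\theta\in L^1(P)$ is continuous and tends to zero as $\theta$ leaves compact subsets of $\Theta$. Hence vague convergence of subprobability measures $\mu$ implies $L^1$ convergence of $f_\mu$. Fatou's lemma, applied to $f_\mu-\log f_\mu\ge0$, gives a maximizer $\mu^*$ among subprobability measures. It necessarily has mass one, and $f=f_{\mu^*}$ is unique by strict concavity.

Differentiating at $\mu^*$ in the direction of $\delta_\theta$, by monotone convergence, gives $E[\psi_\theta/f]\le1$. Integrating against $\mu^*$ gives equality almost everywhere. The converse follows from Jensen's inequality.

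It remains to show that $f_\mu$ determines $\mu$. Integrate $f_\mu(u,y)$ against functions of $y$ whose Fourier transforms are smooth and compactly supported away from zero. This determines
$$\int s^\rho e^{-t^2s^2/(2\lambda)}e^{ita^Tu}\,\mu(da,ds)$$
for all $t\ne0$ and all $u$. Uniqueness of the Fourier transform in $a$ and of the Laplace transform in $s^2$ completes the proof. ∎

### S3 A Bound for All Partitions

Let $E_1,E_2,\dots$ list the events $\{Z=g\}$ and the events that $(U,Y)$ lies in a bounded rational box. Let $\hat P_S$ be the empirical law of $(\xi_i)_{i\in S}$, and put
$$\mathfrak d(S,\theta)=\sum_l2^{-l}|\hat P_S(E_l)-P_\theta(E_l)|,\qquad \mathfrak d(S)=\inf_\theta\mathfrak d(S,\theta).$$

**Lemma 5.** *Let $w=w(V)$, $t\in[0,1]$ and $\delta>0$. With probability tending to one, every partition with $\sum_kR_{S_k}\le nw^2$ satisfies $\sum_k||S_k|-m|\le C\epsilon n$ and*
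$$t\sum_k\frac{|S_k|}n\mathfrak d(S_k)\le\frac12\Big(\frac{\sum_kR_{S_k}}{nw^2}-\lambda\Big)+\frac{t^2}8+\delta.$$

*Proof.* **Step 1: group sizes.** Given the covariates and labels, the responses are independent normal variables with variances at least $\sigma^2$. Hence
$$Ee^{-R_S/(2w^2)}\le(w/\sigma)^{(|S|-d)_+}. \tag{4}$$
There are at most $2^nK^{n_1}$ labelled families of disjoint groups, each of size above $(1+\epsilon)m$, with total size $n_1$. For each such family,
$$\sum_k(|S_k|-d)\ge n_1\{1-\rho_n/(1+\epsilon)\}.$$
By (2), (4) and Markov's inequality, the probability that some such family has total loss at most $nw^2$ is at most $C^ne^{-c\epsilon\ell n_1}$. We may therefore assume $n_1\le C\epsilon n$. This gives
$$\sum_k||S_k|-m|=2\sum_k(|S_k|-m)_+\le C\epsilon n.$$
Call a partition with this property balanced, and call $S$ regular if $||S|-m|\le\sqrt\epsilon\,m$. A balanced partition has $o(K)$ irregular groups, of total size $o(n)$.

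**Step 2: one group.** Fix $\eta\in(0,1)$ and put $F=f+\eta$. For $|S|=j$, define
$$\Xi_S=1\Big\{\sum_{i\in S}|U_i|^2\le n^2\Big\}\,e^{-R_S/(2w^2)+tj\mathfrak d(S)}\prod_{i\in S}F(\xi_i)^{-1}.$$
By (4), we always have $E\Xi_S\le C^{j+d}w^{j-d}$. We claim that, uniformly over regular $S$,
$$E\Xi_S\le w^{j-d}\exp\{m(c_0-\lambda/2+t^2/8+o(1))\}. \tag{5}$$

Put $\alpha=(j-d)/2$, and let $R^0$ be the residual sum of squares of $Y$ on $U$ alone. Given the $\xi_i$, the ratio $R_S/R^0$ has the $\mathrm{Beta}(\alpha,d'/2)$ law. Therefore
$$E[e^{-R_S/(2w^2)}\mid\xi]\le\frac{\Gamma(\alpha)(2w^2/R^0)^\alpha}{\mathrm B(\alpha,d'/2)}.$$
Direct integration gives
$$\int_\Theta s^{-2\alpha-r-1}e^{-\lambda|Y_S-U_Sa|^2/(2s^2)}\,da\,ds=\frac{(2\pi/\lambda)^{r/2}\,\Gamma(\alpha)}{2\det(U_S^TU_S)^{1/2}}\Big(\frac2{\lambda R^0}\Big)^\alpha .$$
The exponential in the integrand equals $(2\pi s^2)^{\lambda j/2}\prod_{i\in S}\psi_\theta(\xi_i)$. The indicator in $\Xi_S$ bounds the determinant by $n^{2r}$. Stirling's formula gives $\mathrm B(\alpha,d'/2)=(\lambda^\lambda\rho^\rho)^{m/2}e^{o(m)}$. Thus, with $\kappa=d-\rho j-r-1=o(m)$,
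$$E\Xi_S\le w^{j-d}e^{m(c_0-\lambda/2+o(1))}\int_\Theta s^\kappa\,E\Big[e^{tj\mathfrak d(S,\theta)}\prod_{i\in S}\frac{\psi_\theta}F(\xi_i)\Big]da\,ds. \tag{6}$$

By convexity,
$$e^{tj\mathfrak d(S,\theta)}\le\sum_l2^{-l}\sum_\pm e^{\pm tj\{\hat P_S(E_l)-P_\theta(E_l)\}}.$$
The measure $P_\theta$ has mass at most one. Place its missing mass outside $E_l$ and apply Hoeffding's lemma. Since $F\ge f$, this yields
$$E_P\big[(\psi_\theta/F)\,e^{\pm t\{1_{E_l}-P_\theta(E_l)\}}\big]\le e^{t^2/8}.$$
Replacing $P$ by $P_n$ adds $o(1)$, uniformly in $\theta$ and $l$, by Hölder's inequality, (3) and $F\ge\eta$. Using (3) once more, the expectation in (6) is at most
$$2\min\Big\{e^{t^2/8+o(1)},\ \frac{Cs^\rho}{1+s+|a|}\Big\}^j.$$
Use the second bound in $J=\lceil(|\kappa|+r+2)/(\rho\lambda)\rceil=o(m)$ of the factors and the first bound in the others. Since
$$s^{\kappa+\rho J}(1+s+|a|)^{-J}\le(1+s+|a|)^{-r-2},$$
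the integral in (6) is at most $e^{m(t^2/8+o(1))}$. This proves (5).

**Step 3: all groups.** Disjoint groups are independent, and $K^nw^{n-Kd}=e^{-n(c_0+V)}$. Hence
$$E\sum_{\text{balanced}}\prod_k\Xi_{S_k}\le\exp\{n(-V-\lambda/2+t^2/8+o(1))\}.$$
With probability tending to one, all the indicators equal one. Also $n^{-1}\sum_i\log F(\xi_i)\to E_P\log F$ in probability, since $\log F$ has bounded second moments by (3). Finally, $E_P\log F\downarrow V$ as $\eta\downarrow0$. Markov's inequality with a small $\eta$ proves the lemma. ∎

### S4 A Matching Construction

**Lemma 6.** *For every $\delta'>0$, we have $L_n\le(\lambda+\delta')w(V)^2$ with probability tending to one.*

*Proof.* We plant well-fitting groups in the data, bound the likelihood ratio of the planted model by $\exp(n^{1-c})$, and remove this factor by concentration.

**Step 1: finitely many types.** Fix $\delta>0$. There is a finitely supported $\nu$ with $V_\nu:=E_P\log f_\nu\ge V-\delta$. To obtain it, approximate $\mu^*$ weakly, mix in a small weight of a fixed atom, and apply Fatou's lemma. After optimizing the weights and deleting empty atoms, we have $E_P[\psi_\theta/f_\nu]=1$ at each atom. We call the atoms types.

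Let $P'$ be $P_n$ conditioned on $|(U,Y)|\le\ell^{1/8}$, with expectation $E'$. The discarded probability is $o(\ell^{-2})$. Let $\mathbb P'$ be the law of independent subjects with $\xi\sim P'$ and an independent $W\sim N(0,I_{d'})$. Put
$$D_\theta=E'\frac{\psi_\theta}{f_\nu},\qquad h_\theta=\frac{\psi_\theta}{D_\theta f_\nu},\qquad\nu'_\theta=\nu_\theta D_\theta,\qquad v_\theta=E'[h_\theta\log f_\nu].$$
Then $D_\theta\to1$, the quantities $h_\theta$ and $v_\theta$ are bounded, and
$$\sum_\theta\nu'_\theta h_\theta=1,\qquad\sum_\theta\nu'_\theta v_\theta\to V_\nu.$$
On the support of $P'$ we have $|\log f_\nu|\le C\ell^{1/4}$. For the rest of the proof, $v=V_\nu-3\delta$ and $w=w(v)$. The letter $A$ denotes $\exp(C\ell^{1/4})$, where $C$ may change from line to line.

**Step 2: planted groups.** For a type $\theta=(a,s)$, put
$$\bar s=s/\sqrt\lambda,\qquad t=(Y-a^TU)/\bar s,\qquad\omega=w/\bar s,\qquad\gamma=\sqrt{1-\omega^2}.$$
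A planted group of type $\theta$ first draws a uniform unit vector $b\in\mathbb R^{d'}$. Its subjects then independently draw $\xi\sim h_\theta P'$ and set $b^TW=\gamma t+\omega\zeta$. Here $\zeta$ and the coordinates of $W$ orthogonal to $b$ are independent standard normal variables. Given $b$, the density of one subject relative to $\mathbb P'$ is
$$\Lambda^{\theta,b}=h_\theta\frac{\varphi_\omega(b^TW-\gamma t)}{\varphi_1(b^TW)}=\frac{\bar s(2\pi s^2)^{-\lambda/2}}{wD_\theta f_\nu}\exp\Big\{-\frac{(Y-a^TU-\bar s\gamma b^TW)^2}{2w^2}\Big\}. \tag{7}$$
For a set $J$ of subjects, write $\Lambda_J^\theta=E_b\prod_{i\in J}\Lambda_i^{\theta,b}$.

**Step 3: moments within a planted group.** Let $J$ be a fixed subset, of size $j\ge1$, of a planted group of type $\theta$. Let $\theta'$ be any type, and mark its associated quantities with primes. With $\kappa_{\theta\theta'}=E'[h_\theta h_{\theta'}]$, we claim that
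$$E\Lambda_J^{\theta'}\le\big(\kappa_{\theta\theta'}+A\sqrt{j/d}\big)^j\ \ \text{if }j\le d/2,\qquad E\Lambda_J^{\theta'}\le A^jw^{-(j-d)_+}\ \ \text{for all }j. \tag{8}$$

Let $q=b^Tb'$ for independent uniform unit vectors, and put $x=\gamma\gamma'q$. Gaussian integration over $W$ gives $E\Lambda_J^{\theta'}=E_q\,\kappa(q)^j$, where
$$\kappa(q)=E'\Big[\frac{h_\theta h_{\theta'}}{\sqrt{1-x^2}}\exp\frac{2xtt'-x^2(t^2+t'^2)}{2(1-x^2)}\Big]\le\frac{\kappa_{\theta\theta'}\,e^{C|q|\ell^{1/4}}}{\max(1-q^2,\omega^2)^{1/2}}.$$
The inequality holds because the exponent is at most $|x|(t^2+t'^2)/2$.

In particular, $\kappa(q)\le\kappa_{\theta\theta'}+A|q|/\sqrt{1-q^2}$. The variable $|q|/\sqrt{1-q^2}$ is distributed as $|N(0,1)|$ divided by an independent $\chi_{d'-1}$ variable, so its $L^j$ norm is at most $C\sqrt{j/d}$ for $j\le d/2$. Minkowski's inequality gives both bounds in (8) in this range.

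The density of $q$ is at most $\sqrt d\,(1-q^2)^{(d'-3)/2}$. Hence $E\kappa(q)^j\le2\sqrt d\,A^j\omega^{-(j-d'+3)_+}$. For $j>d/2$ the polynomial factors can be absorbed in $A^j$, which completes the proof of (8).

**Step 4: large subsets of a planted group.** Consider a planted group of type $\theta$ whose size is within $\epsilon m$ of $m$. We claim that, with probability $1-o(1/K)$, every subset $J$ of size $j\ge(1-\epsilon)m$ and every type $\theta'$ satisfy
$$R_J=(\lambda+o(1))mw^2,\qquad\Lambda_J^{\theta'}\le w^{-(j-d)}e^{-m(c_0+v_\theta)+o(m)}. \tag{9}$$
The error terms are deterministic and uniform.

Write $x=W_Jb=\gamma t+\omega\zeta\in\mathbb R^j$, and let $W^\perp$ be the $j\times(d'-1)$ matrix of the remaining coordinates. Let $\Pi$ project onto the orthogonal complement of the columns of $U_J$ and $W^\perp$, which has dimension $j-d+1$. Since $\Pi t=\Pi Y/\bar s$,
$$R_J=|\Pi Y|^2\sin^2\angle(\Pi Y,\Pi x)=\frac{\omega^2|\Pi Y|^2}{|\Pi x|^2}\,\chi.$$
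Here $\chi\sim\chi^2_{j-d}$ is the squared norm of the part of $\Pi\zeta$ orthogonal to $\Pi Y$. Each of the following statements fails with probability at most $\exp(-m\ell^{-1/3})$.

1. $|\chi/(j-d)-1|\le\ell^{-1/10}$ and $|\zeta|^2\le4m$. These are chi-square tail bounds.
2. $|\Pi Y|^2\ge wm$. Under $P_n$, the failure probability is at most $(Cw)^{(j-d+1)/2}$, because $\Pi Y$ has conditional density at most $(2\pi\sigma^2)^{-(j-d+1)/2}$. Planting multiplies this probability by at most $C^j$.
3. The determinant satisfies
$$\det(W^{\perp T}W^\perp)^{-1/2}\le e^{m\ell^{-1/4}}\,2^{-(d'-1)/2}\,\frac{\Gamma((j-d'+1)/2)}{\Gamma(j/2)}.$$
This is Markov's inequality, since the determinant is a product of independent $\chi^2_j,\dots,\chi^2_{j-d'+2}$ variables.

There are only $\exp\{O(m\epsilon\log\ell)\}$ subsets $J$, so these statements hold for all of them at once. Statements 1 and 2 give $|\Pi x|=(1+o(1))|\Pi Y|/\bar s$, and hence the first part of (9).

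With probability $1-o(1/K)$, the whole group also has $\|W\|_F\le n^2$ and, by Hoeffding's inequality, $\sum_i\log f_\nu(\xi_i)=mv_\theta+o(m)$. The latter persists for every $J$, because $\epsilon\ell^{1/4}\to0$. Completing the square in (7) now gives, for some vector $\hat b$,
$$\Lambda_J^{\theta'}\le\Big\{\frac{\bar s'(2\pi s'^2)^{-\lambda/2}}w\Big\}^je^{-m(v_\theta+\lambda/2)+o(m)}\,E_{b'}e^{-(b'-\hat b)^TH(b'-\hat b)/2},$$
where $H=(\bar s'\gamma'/w)^2W_J^TW_J$.

Integration along outward rays shows that the surface integral over the unit sphere of a smooth function vanishing at infinity is at most the $L^1(\mathbb R^{d'})$ norm of its gradient. For the Gaussian function above, that norm is at most $(\operatorname{tr}H)^{1/2}(2\pi)^{d'/2}(\det H)^{-1/2}$. Moreover,
$$\det(W_J^TW_J)\ge|\Pi x|^2\det(W^{\perp T}W^\perp).$$
Divide by the area $2\pi^{d'/2}/\Gamma(d'/2)$ of the sphere and use statements 2 and 3. The expectation over $b'$ is then at most
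$$(w/\bar s')^d\,\mathrm B\big(\tfrac d2,\tfrac{j-d}2\big)e^{o(m)}=(w/\bar s')^d(\rho^\rho\lambda^\lambda)^{m/2}e^{o(m)}.$$
Since $\bar s'^2=s'^2/\lambda$, the second part of (9) follows.

**Step 5: types and sizes.** Put $\ell'=\log\{1/(Kw)\}$ and $N_1=n$. As long as $N_k\ge n/\ell^2$, let $\theta_k$ be a type that minimizes the number of subjects allotted to it so far, divided by $\nu'_\theta$. Then set
$$x_k=v_{\theta_k}-v-\delta+\log(eN_k/n),\qquad m_k=\lfloor m+mx_k/\ell'\rfloor,\qquad N_{k+1}=N_k-m_k,$$
and allot $m_k$ subjects to type $\theta_k$. This produces $K'$ groups and a remainder of fewer than $n/\ell^2$ subjects.

We have $m_k=m\{1+O(\log\ell/\ell)\}$. Any run of consecutive groups allots the proportion $\nu'_\theta$ of its subjects to type $\theta$, up to $O(m)$ subjects. Stirling's formula gives
$$\log\binom{N_k}{m_k}=m_k\log K+m\log(eN_k/n)+o(m).$$
Together with (2), this yields
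$$w^{-(m_k-d)}e^{-m(c_0+v_{\theta_k})}\le\binom{N_k}{m_k}e^{-\delta m+o(m)}. \tag{10}$$
Since $\int_0^1\log(ex)\,dx=0$, we have $\sum_kx_k=(2\delta+o(1))K$. Then $\sum_km_k\le n$ implies, for large $n$,
$$K-K'\ge\delta K/\ell'. \tag{11}$$

Define a joint law $Q$ as follows. Choose disjoint sets $S_1,\dots,S_{K'}$ of sizes $m_1,\dots,m_{K'}$ uniformly at random. Plant an independent group of type $\theta_k$ on each $S_k$, and draw the remaining subjects from $\mathbb P'$.

Let $\mathcal T_l$ be the event (9) for $S_l$, and let $\mathcal T=\bigcap_l\mathcal T_l$, so that $Q(\mathcal T)\to1$. Let $M_k$ be the average of $\Lambda_S^{\theta_k}$ over all subsets $S$ of size $m_k$ of the $N_k$ subjects outside $S_1\cup\dots\cup S_{k-1}$.

**Step 6: overlaps.** We claim that, for every $k$,
$$E_Q[1_{\mathcal T}M_k]\le\exp(mn^{-\tau/6}). \tag{12}$$

Condition on the sets $S_l$. The planted groups and the remainder are independent. The law of each of these blocks is invariant under a common rotation of its vectors $W_i$, and so is $\mathcal T_l$. Hence, for $J\subset S_l$, the expectation of $1_{\mathcal T_l}\prod_{i\in J}\Lambda_i^{\theta_k,b'}$ does not depend on $b'$. It therefore equals
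$$\chi_l(|J|):=E[1_{\mathcal T_l}\Lambda_J^{\theta_k}].$$
Subjects in the remainder contribute a factor of one. Thus the left side of (12) is at most
$$E_S\prod_{l\ge k}\chi_l(j_l),\qquad j_l=|S\cap S_l|,$$
for a uniformly chosen $S$. We split this average into two parts.

*Some $j_l=j$ exceeds $(1-\epsilon)m$.* For given $l$ and $j$, this has probability at most
$$\binom{m_l}j\binom{m_k}j\Big/\binom{N_k}j=e^{o(m)}\Big/\binom{N_k}j.$$
The other blocks contain at most $2\epsilon m$ members of $S$, so by (8) they contribute at most $A^{2\epsilon m}=e^{o(m)}$. Since $Kw\to0$, the quantity $w^{-j}/\binom{N_k}j$ increases with $j$ in this range. Also $N_k\ge N_l$. By (9) and (10), the contribution is therefore at most $e^{-\delta m+o(m)}$. Its sum over $l$ and $j$ is at most one.

*All $j_l\le(1-\epsilon)m$.* Put $z=m_k/(N_k-m_k)\le C\ell^2/K$. The standard bound on the mode of a binomial distribution gives $\binom{N_k}{m_k}z^{m_k}\ge(1+z)^{N_k}/(n+1)$. This part of the average is therefore at most
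$$(n+1)\prod_{l\ge k}(1+z)^{-m_l}\sum_{j\le(1-\epsilon)m}\binom{m_l}jz^j\chi_l(j). \tag{13}$$
Put $j_0=dn^{-\tau/2}\ge n^{\tau/2}$ and $\tilde\kappa_l=\kappa_{\theta_l\theta_k}+An^{-\tau/4}$. We bound the inner sum by (8) in three ranges.

- The terms with $j\le j_0$ add up to at most $(1+z\tilde\kappa_l)^{m_l}$.
- A term with $j_0<j\le d$ is at most $\{Am/(jK)\}^j\le2^{-j}$.
- For $d<j\le(1-\epsilon)m$, use $1/w\le CK^{m/(m-d)}$. The term is at most
$$A^mK^{-j}w^{-(j-d)}\le A^mK^{-d(m-j)/(m-d)}\le A^mK^{-\epsilon d}\le e^{-m}.$$

The last two ranges add up to at most $1/n$. Let $\bar\kappa$ be the average of $\tilde\kappa_l$ over the $N_k$ available subjects, with value one on the remainder. By concavity of the logarithm, (13) is at most
$$e(n+1)\Big(\frac{1+z\bar\kappa}{1+z}\Big)^{N_k}\le e(n+1)e^{m_k(\bar\kappa-1)}.$$
Now $\sum_\theta\nu'_\theta\kappa_{\theta\theta_k}=E'h_{\theta_k}=1$. The balance of types in Step 5 thus gives
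$$\bar\kappa-1\le C\ell^2/K+An^{-\tau/4}\le n^{-\tau/5}.$$
This proves (12).

**Step 7: removing the planting.** By (12) and Markov's inequality for each $k$, the event
$$\mathcal B=\mathcal T\cap\Big\{\prod_kM_k\le\exp(n^{1-\tau/7})\Big\}$$
has $Q$-probability tending to one.

For any fixed data, the uniform average of $\prod_k\Lambda_{S_k}^{\theta_k}/M_k$ over $(S_1,\dots,S_{K'})$ equals one. This is seen by averaging over $S_{K'},\dots,S_1$ in that order. The density of $Q$, relative to uniform sets and independent data from $\mathbb P'$, is $\prod_k\Lambda_{S_k}^{\theta_k}$. Consequently,
$$Q(\mathcal B)\le\exp(n^{1-\tau/7})\,\mathbb P'(\mathcal B\text{ holds for some choice of the sets}). \tag{14}$$

Let $N^*$ be the least number of subjects whose deletion allows the rest to be divided into $K'$ groups with total loss at most $(\lambda+\delta)nw^2$. By (9) and (14),
$$\mathbb P'(N^*\le n/\ell^2)\ge\tfrac12\exp(-n^{1-\tau/7}).$$
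Changing one subject changes $N^*$ by at most one. McDiarmid's (1989) inequality bounds each tail of $N^*$, at distance $x$ from its mean, by $e^{-2x^2/n}$. The lower tail gives $EN^*\le n/\ell^2+O(n^{1-\tau/14})$. The upper tail then gives $N^*\le2n/\ell^2$ with $\mathbb P'$-probability tending to one.

The actual sample can be coupled with a sample from $\mathbb P'$ so that they differ in $o_P(n/\ell^2)$ subjects. Hence $N^*\le3n/\ell^2$ for the actual sample, with probability tending to one.

Place the deleted subjects in $O(K/\ell^2)$ further groups of size at most $d$. These groups are fitted exactly, and by (11) at most $K$ groups are used in all. Thus $L_n\le(\lambda+\delta)w(v)^2$. Since $w(v)^2/w(V)^2\to e^{2(V-v)/\lambda}\le e^{8\delta/\lambda}$, a small $\delta$ proves the lemma. ∎

### S5 Proof of Theorem 2

Lemma 5 with $t=0$ and Lemma 6 give part (a). For nearly optimal partitions, Lemma 5 gives the statement on group sizes. Applied with arbitrarily small $t>0$ and $\delta=t^2$, it also gives $\sum_k(|S_k|/n)\mathfrak d(S_k)\to0$ in probability.

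Pass to a subsequence along which this convergence holds almost surely, as does the convergence of the empirical frequency of each $E_l$ to $P(E_l)$. Choose $\theta_k$ with $\mathfrak d(S_k,\theta_k)\le\mathfrak d(S_k)+1/n$, and put $\hat\mu=\sum_k(|S_k|/n)\delta_{\theta_k}$. Then, for every $l$,
$$E_P[1_{E_l}f_{\hat\mu}/f]\to P(E_l).$$
The function $f$ is bounded away from zero on bounded boxes. By Section S2, every vague limit point $\mu$ of $\hat\mu$ therefore satisfies $f_\mu=f$, and so equals $\mu^*$. Hence $\hat\mu\to\mu^*$ weakly.

Each $q_g$ is lower semicontinuous by Fatou's lemma, and $\sum_gq_g\le1$. It follows that $q$ is continuous wherever $\sum_gq_g=1$, which holds $\mu^*$-almost everywhere. Since $\sum_k(|S_k|/n)|\hat q_k-q(\theta_k)|\to0$, the continuous mapping theorem gives part (b). ∎

### S6 Proof of Theorem 3

We first record a Gaussian integral. If $e_0$ and $e_1$ are independent standard normal variables, then
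$$E\frac{\varphi_s(xe_0+ye_1)^\lambda}{\varphi_1(e_0)^\lambda}=\frac{s^\rho}{\{\rho s^2+\lambda(x^2+\rho y^2)\}^{1/2}}\le(x^2+\rho y^2)^{-\lambda/2}. \tag{15}$$
The last step is the weighted arithmetic-geometric mean inequality.

Give $(\theta,\xi)$ the joint law $\mu^*(d\theta)P_\theta(d\xi)$. The marginal law of $\xi$ is $P$, and the mutual information is $I=E\log(\psi_\theta/f)$. Integration over $Y$ shows that
$$E\big[(\psi_\theta/f)^{\rho/\lambda}f^{1/\lambda}/\varphi_\sigma(Y-a_Z^TU)\big]=1.$$
Jensen's inequality therefore gives $\rho I\le-V-\frac\lambda2\log(2\pi e\sigma^2)$. The point mass at $(Ea_Z,\sigma\sqrt{1+\mathrm{snr}})$ gives $V\ge-\frac\lambda2\log\{2\pi e\sigma^2(1+\mathrm{snr})\}$.

For $G=1$, these inequalities and $I\ge0$ determine $V$. In general they give $I\le\frac\lambda{2\rho}\log(1+\mathrm{snr})$. Data processing and Pinsker's inequality give $E\max_gq_g(\theta)\le\max_g\pi_g+\sqrt{I/2}$, which is the lower bound.

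For the upper bound, put $\psi_g=\psi_{(a_g,\sigma)}$ and $D_g(\theta)=E_P[\psi_\theta/\psi_g\mid Z=g]$. By (15),
$$D_g(\theta)\le(1+\rho|a-a_g|^2/\sigma^2)^{-\lambda/2}.$$
For any conditional probabilities $\varpi(g\mid\theta)$, the joint law satisfies
$$E\frac{f\,\varpi(Z\mid\theta)}{\pi_Z\psi_ZD_Z(\theta)}=1.$$
Since $V\ge E\log(\pi_Z\psi_Z)$, Jensen's inequality gives $E\log(1/D_Z)\le E\log\{1/\varpi(Z\mid\theta)\}$.

Let $\hat g(\theta)$ index the $a_g$ nearest to $a$, and let $p_0=\Pr\{Z\ne\hat g(\theta)\}\ge\mathrm{MR}>0$. Let $\varpi$ give probability $1-p_0$ to $\hat g$ and share the rest equally. Then
$$p_0\,\frac\lambda2\log\Big(1+\frac{\rho\Delta_{\min}^2}{4\sigma^2}\Big)\le p_0\log\frac{e(G-1)}{p_0},$$
which is the upper bound. ∎

### S7 Proof of Theorem 4

Rescale so that $Y=\pm\Delta U+\sigma\varepsilon$ with $\Delta^2+\sigma^2=1$. Then $Y\sim N(0,1)$ in both subgroups. Put $\eta=\rho/\mathrm{snr}$ and $x=|a|\Delta$. By (15),
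$$D(\theta):=E_P\frac{\psi_\theta}{\psi_{(0,1)}}=\frac{T_++T_-}2,\qquad T_\pm=\frac{s^\rho}{[\rho s^2+\lambda\{(1\pm x)^2+\eta x^2\}]^{1/2}}.$$
For fixed $(x,s)$, this is continuous and nondecreasing in $\mathrm{snr}$. Define $\mathrm{snr}_c$ as the supremum of the values of $\mathrm{snr}$ for which $D\le1$ everywhere.

*Parts (a) and (b).* If $\mathrm{snr}\le\mathrm{snr}_c$, Proposition 1 gives $\mu^*=\delta_{(0,1)}$. Then $P_{(0,1)}=P$ and $V=-\frac\lambda2\log(2\pi e)$, which proves (a).

If $\mathrm{snr}>\mathrm{snr}_c$, then $\delta_{(0,1)}$ is not optimal. Since $D(0,s)\le1$, Jensen's inequality shows that it is optimal among measures supported on $\{a=0\}$. Thus $\mu^*$ charges $\{a\ne0\}$.

By uniqueness, $f$ is invariant under $u\mapsto-u$, as is the law of $(U,Y)$. We have
$$q_1(\theta)-q_2(\theta)=E_P[\tanh(\Delta UY/\sigma^2)\,\psi_\theta/f].$$
The difference $\psi_\theta(u,y)-\psi_\theta(-u,y)$ has the sign of $auy$. Hence $q_1(\theta)\ne q_2(\theta)$ for $a\ne0$, which proves (b).

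*Reduction to one variable.* Put
$$B=\rho s^2+\lambda\{1+(1+\eta)x^2\},\qquad z=\frac{2\lambda x}B\in[0,1),\qquad k=\sqrt{1-z^2},$$
and let $h=(1+\eta)/(4\lambda)$ and $\kappa=(2\rho-1)/\lambda$. Then
$$D^2=\frac{s^{2\rho}}B\cdot\frac{1+k}{2k^2},\qquad\rho s^2=B-\lambda-hz^2B^2.$$

Fix $z$ and maximize over $B$. A stationary point has $s^2=B(1-2hz^2B)$, and $y=1/B$ solves $y^2-y-\kappa hz^2=0$. Positivity of $s^2$ requires $y>2hz^2$. This excludes the smaller root, because $\kappa>-1$. So the maximum is attained at
$$y=\tfrac12\big(1+\sqrt{1+4\kappa hz^2}\big).$$
Let $\Phi$ be the maximal value of $\log D^2$, as a function of $z^2$. Then $\Phi(0)=0$, and the envelope theorem gives
$$\Phi'=-\frac h{y-2hz^2}+\frac{2+k}{2k^2(1+k)}.$$
Therefore $\Phi'\le0$ if and only if
$$y\le2h\Big(1-\frac{k^2}{2+k}\Big). \tag{16}$$
The right side is at least $4h/3$, and $y\le1+z\sqrt{h/\lambda}$. Thus (16) holds throughout when $h$ is large, so $\mathrm{snr}_c>0$. Taking $x=1$ and $s^2=\eta$ gives $T_-=\eta^{-\lambda/2}$, so $\mathrm{snr}_c\le\rho\,4^{1/\lambda}$.

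*The case $\rho\le14/23$.* Here $\kappa\le5/9$. If $D\le1$ everywhere, then (16) holds at $z=0$. This means $h\ge3/4$, that is, $\mathrm{snr}\le\rho/(2-3\rho)$.

At $h=3/4$, inequality (16) reads
$$\sqrt{1+3\kappa(1-k^2)}\le1+(1-k)\frac{2+3k}{2+k}.$$
It holds because
$$3\kappa(1+k)\le\tfrac53(1+k)\le2+\tfrac43k\le\frac{2(2+3k)}{2+k}.$$
Hence $\mathrm{snr}_c=\rho/(2-3\rho)$.

*The limit $\rho\to1$.* Let $\lambda$ be small, and suppose that $1+1/\eta\le(2-\lambda^2)^{2/\lambda}$. We show that $D\le1$ in each of three cases.

- Suppose $z\le1/2$. Since $h\ge1/(4\lambda)\ge3$, we have $y\le1+2hz\le4h/3$ on this whole range. So (16) holds there, and $D\le1$.
- Suppose $z>1/2$ and $s\ge\lambda^3$. Then $T_+\le T_-/\sqrt3$ and $T_-\le\rho^{-1/2}\lambda^{-3\lambda}\to1$, so $D<1$.
- Suppose $s<\lambda^3$. Then $T_+\le s^\rho/\sqrt\lambda\le\lambda^2$. Since $(1-x)^2+\eta x^2\ge\eta/(1+\eta)$, (15) gives $T_-\le(1+1/\eta)^{\lambda/2}\le2-\lambda^2$. So $D\le1$.

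Therefore $\rho\{(2-\lambda^2)^{2/\lambda}-1\}\le\mathrm{snr}_c\le\rho\,4^{1/\lambda}$, and both bounds are asymptotic to $4^{1/\lambda}$. ∎
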